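# Linear Submodular Bandits with Feedback of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear submodular bandits problem, a learner recommends $L$ articles on each of $T$ days and learns $d$ topic weights from per-article feedback. Yue and Guestrin proved greedy regret $\tilde O(d\sqrt{LT})$ when $L\le d$, the $L$ responses are independent, and their means follow the model exactly. We drop all three conditions and replace $LT$ by the amount of noise actually present. Our deterministic polynomial-time algorithm, PolarGreedy, has regret

$$\tilde O\Big(\sqrt{d(d+L)}\,\big(\sqrt{V_T+dL}+C\big)\Big).$$

Here $V_T$ sums the $d$ largest eigenvalues of each day's unknown feedback covariance, and $C$ is a known bound on the total Euclidean corruption of the means. Up to logarithms, the dependence on $V_T$ is optimal for slot-wise regret, and the dependence on $C$ is optimal for greedy regret. We also show that the original algorithm loses its guarantee when responses are dependent.

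## 1 Introduction

A system that recommends a list of articles receives many responses at once. Yue and Guestrin [1] showed how to use them to learn a diversified utility model. Their algorithm, LSBGreedy, pools all slots in one regression and has greedy regret $\tilde O(d\sqrt{LT})$, against $\tilde O(dL\sqrt T)$ for one learner per slot. The saving comes from counting the $L$ responses as independent, unbiased samples of worst-case variance. Real feedback departs from this picture in two ways.

**Challenge 1: dependent responses.** A day's responses come from one person on one occasion. A reader in a hurry dismisses everything, and a reader following one story likes everything about it. A list may thus carry $L$ samples' worth of information, or only one. Existing bounds that gain from pooling [1, 2] exclude such dependence. Yue and Guestrin report good performance without it in a user study, but prove no guarantee.

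**Challenge 2: feedback of unknown quality.** When clicks are rare, or a few articles exhaust the user's interests, there is much less noise than the worst case. Yue and Guestrin suggest that such saturation should permit a sharper bound. On other days the feedback may not follow the model at all.

We address both challenges with one algorithm, which is told nothing about the covariance. For $L\le d$, the leading terms compare as follows, ignoring logarithms.

| Feedback | Earlier methods | PolarGreedy |
|---|---|---|
| Independent slots | $d\sqrt{LT}$ [1, 2] | $d\sqrt{V_T}$, where $V_T\le LT/4$ |
| Any dependence, worst case | $dL\sqrt T$ (one learner per slot [1]) | $d\sqrt{LT}$ |
| Any dependence, total variance $V_T$ | $d\sqrt{LV_T}$ (one copy of [3] per slot) | $d\sqrt{V_T}$ |
| Added cost of $k$ corrupted days | $dLk$ (one copy of [4] per slot) | $d\sqrt L\,k$ |

Two changes to LSBGreedy give these bounds. First, the regression gives equal influence to each direction explored by a list, however often the list repeats it. Second, the exploration bonus is the increase in the nuclear norm of the list's normalized features. The bonus is computed one slot at a time. This matters for submodular utilities, where the features available at a slot depend on the articles above it.

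## 2 Submodular Information Coverage Models

We use the utility model of [1]. The learner knows monotone submodular functions $F_1,\dots,F_d$ with $F_i(\emptyset)=0$, one per topic. A user with weights $w\in\mathbb R_+^d$ has utility $F(A|w)=\sum_i w_iF_i(A)$.

**Example: Probabilistic Coverage.** If article $a$ covers topic $i$ with probability $P(i|a)$, one can take $F_i(A)=1-\prod_{a\in A}(1-P(i|a))$ [5]. Utility then saturates, since $F(A|w)\le\|w\|_1$ for every $A$.

**Local Linearity.** Appending $a$ to $A$ gains $w^\top\Delta(a|A)$, where
$$\Delta(a|A)=\big(F_i(A\cup\{a\})-F_i(A)\big)_{i=1}^d .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. As in the analysis of [1], the unknown weights $w^*\in\mathbb R^d_+$ and the features satisfy
$$\|w^*\|\le S,\qquad \|\Delta(a|A)\|\le1,\qquad (w^*)^\top\Delta(a|A)\le1 .$$

## 3 Problem Formulation

Day $t=1,2,\dots$ proceeds as follows.

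- A finite pool $\mathcal A_t$ of at least $L$ articles arrives with its coverage functions. It may depend arbitrarily on the past.
- The learner shows a list $A_t=(a_t^{(1)},\dots,a_t^{(L)})$ of distinct articles. Let $X_t\in\mathbb R^{L\times d}$ have $\ell$-th row $\Delta_t^{(\ell)}=\Delta(a_t^{(\ell)}|A_t^{(1:\ell-1)})$.
- The learner observes a reward vector $r_t\in[0,1]^L$.

Let $\mathcal F_t$ be the history up to and including the choice of $A_t$. Define
$$\mu_t=\mathbf E[r_t|\mathcal F_t],\qquad \Sigma_t=\mathrm{Cov}(r_t|\mathcal F_t),\qquad c_t=\mu_t-X_tw^* .$$
Our only further assumption is that $\sum_t\|c_t\|\le C$ almost surely, for a known $C\ge0$. A day with arbitrary means uses at most $\sqrt L$ of this budget. The joint law of the rewards is otherwise unrestricted, and may depend on the whole list and on the past. The model of [1] has $C=0$ and independent coordinates.

Let $v_t$ be the sum of the $\min\{d,L\}$ largest eigenvalues of $\Sigma_t$. We measure noise by
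$$V_T=\sum_{t=1}^T v_t\le LT/4 .$$

Let $OPT=\sum_{t\le T}\max_{A\subseteq\mathcal A_t,\,|A|\le L}F(A|w^*)$, and for a ratio $\gamma$ put
$$\mathrm{Reg}_\gamma(T)=\gamma\,OPT-\sum_{t=1}^T\mathbf 1^\top r_t .$$
The *greedy regret* $\mathrm{Reg}_G$ of [1] is the case $\gamma=1-1/e$. We bound the regret at the larger ratio $\gamma_L=1-(1-1/L)^L$. We also bound the *slot-wise regret*
$$\mathrm{Reg}_{\rm slot}(T)=\sum_{t=1}^T\sum_{\ell=1}^L\epsilon_t^{(\ell)},\qquad 
\epsilon_t^{(\ell)}=\max_{a\in\mathcal A_t\setminus A_t^{(1:\ell-1)}}(w^*)^\top\Delta(a|A_t^{(1:\ell-1)})-(w^*)^\top\Delta_t^{(\ell)} .$$
Up to reward noise, this is the quantity controlled by the proof in [1]. For additive utilities it dominates the regret against the exact optimum.

## 4 Algorithm and Main Results

For a positive semidefinite matrix $H$ and a vector $y$, define
$$\rho(y|H)=\operatorname{tr}\big[(H+yy^\top)^{1/2}\big]-\operatorname{tr}\big[H^{1/2}\big].$$
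Put $\kappa=\sqrt{1+L/d}$ and $\iota_t=\log\big(6(3+\log_2t)^2/\delta\big)$.

**Algorithm 1** PolarGreedy

Input: $S>0$, $C\ge0$, $\delta\in(0,1)$. Initialize $M_1=(L/S^2)I_d$, $b_1=0$, $N_0=0$. On day $t$:

1. Set $w_t=M_t^{-1}b_t$ and $\beta_t=10\sqrt{\iota_t(N_{t-1}+6L\iota_t)}+C$.
2. Start from $A=\emptyset$ and $H=0$, and repeat $L$ times:
   - For each $a\in\mathcal A_t\setminus A$, set $y_a=M_t^{-1/2}\Delta(a|A)$.
   - Choose $a$ maximizing $w_t^\top\Delta(a|A)+2\kappa\beta_t\,\rho(y_a|H)$.
   - Append $a$ to $A$ and add $y_ay_a^\top$ to $H$.
3. Recommend $A_t=A$ and observe $r_t$.
4. Compute a thin singular value decomposition $X_tM_t^{-1/2}=UDW^\top$, with $D$ square of order $\min\{d,L\}$. Set $K_t=WDW^\top$ and $P_t=WU^\top$.
5. Set $M_{t+1}=M_t^{1/2}(I+K_t)M_t^{1/2}$ and $b_{t+1}=b_t+M_t^{1/2}P_tr_t$.
6. Call the day *quiet* if $\|K_t\|\le(80\iota_t)^{-2}$. On a quiet day, let $p_t$ be $X_tw_t$ with each coordinate clipped to $[0,1]$. Otherwise let $p_t=0$. Set $\nu_t=\|P_t(r_t-p_t)\|^2$ and $N_t=N_{t-1}+\nu_t$.

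With $n$ articles in the pool, a day takes $O(nL)$ feature evaluations and decompositions of matrices of order at most $\max\{d,L\}$. The algorithm has three components.

**Training a Model.** Ridge regression would pass the rewards through $WDU^\top$. Steps 4 and 5 use the polar factor $WU^\top$ instead. This matrix is a contraction of rank at most $d$. The noise entering the estimate therefore has second moment at most $v_t$, however the slots are correlated.

**Exploring within a List.** An article whose normalized feature $y$ is orthogonal to those above it has $\rho=\|y\|$, the usual confidence width. After $k$ copies of $y$, another copy has only $\rho=(\sqrt{k+1}-\sqrt k)\|y\|$. The resulting score need not be an upper confidence bound. We show that any shortfall is controlled by the estimation error in directions already on the list, and the day's feedback reduces that error.

**Measuring the Noise.** Step 6 sets the amount of exploration from observed residuals. Predictions are subtracted only on quiet days, which keeps estimation error from inflating the radius.

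Our main result follows. Write $\Lambda=\log(e+ST)$ and $\iota=\iota_T$. The notation $\tilde O$ hides powers of these two quantities.

**Theorem 1.** *There is a universal constant $c_0$ such that, for all $d,L\ge1$, the following holds with probability at least $1-\delta$. For every $T$, PolarGreedy satisfies*
$$\max\{\mathrm{Reg}_{\rm slot}(T),\,\mathrm{Reg}_{\gamma_L}(T)\}\le c_0\,\Lambda\Big(\sqrt{\iota\,d(d+L)}\,\big(\sqrt{\mathcal E_T}+C\big)+\iota\,dL\Big),$$
*where $\mathcal E_T=\min\{OPT,\ V_T+dL\Lambda\iota^2\}$. In particular, the same bound holds for $\mathrm{Reg}_G(T)$.*

**Corollary 1.** *On the same event, if $C=0$, these regrets are*

- *(a) $O\big(\Lambda\sqrt{\iota\,dL(d+L)T}\big)$ under arbitrary dependence;*
- *(b) $\tilde O(d\sqrt{LT}+dL)$ for every $L$, if the slots are conditionally uncorrelated;*
- *(c) $\tilde O\big(d\sqrt{\|w^*\|_1T}+dL\big)$ for probabilistic coverage with $L\le d$, under arbitrary dependence.*

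*Moreover, for every $C$ and under arbitrary dependence,*

- *(d) $\mathrm{Reg}_G(T)\le\tilde O\big(dL(d+L)+\sqrt{d(d+L)}\,C\big)$.*

For $L\le d$, part (a) gives the rate of [1] without independence, and with $S$ appearing only in a logarithm. Part (c) is the refinement under saturation anticipated in [1], since its leading term does not grow with $L$. Part (d) depends on the horizon only through logarithms. The proofs are in Appendix A.

## 5 Lower Bounds: Case Study in Duplicated Articles

News pools often contain many versions of one story. Such pools show that the main terms of Theorem 1 are necessary. All instances in this section have additive utilities and $S=1$.

**Theorem 2.** *There is a universal $c_1>0$ such that the following hold for all $d\ge3$, all $L\ge1$ and every possibly randomized algorithm.*

*(a) For every $v\in(0,L/4]$ and $T\ge d^2$, some instance with $C=0$ and $V_T\le vT$ has*
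$$\mathbf E\,\mathrm{Reg}_{\rm slot}(T)\ge c_1\sqrt{d(d+L)\,vT}.$$

*(b) For every $C\ge4\sqrt L$ and every $T$, some instance with $V_T=0$ has*
$$\mathbf E\,\mathrm{Reg}_G(T)\ge c_1\min\big\{LT,\ \sqrt{d(d+L)}\,C\big\}.$$

Together with Corollary 1(d), part (b) determines the minimax greedy regret up to logarithms once $C\ge4L\sqrt{d(d+L)}$.

The next result shows that retuning LSBGreedy cannot give Theorem 1.

**Theorem 3.** *Let $d\ge3$. Run LSBGreedy with any regularization and exploration parameters, breaking ties by a fixed order on feature vectors. There are instances with $C=0$ and dependent slots on which*

- *(a) $\mathbf E\,\mathrm{Reg}_{\rm slot}(T)\ge dL\sqrt T/80$, for any given $T\ge d^2$;*
- *(b) $\mathbf E\,\mathrm{Reg}_G(T)\ge LT/40$, for any given $T\le d^2/6400$.*

For example, take $L=d$ large and $T=\lfloor d^2/6400\rfloor$. LSBGreedy then has greedy regret $\Omega(d^3)$, while PolarGreedy has $\tilde O(d^{5/2})$. So the main theorem of [1] becomes false if independence is simply deleted from its hypotheses. The proofs are in Appendix B.

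## 6 Related Work

**Submodular Bandits.** The model of [1] has been extended to knapsack constraints [6], to kernels [7], and to intersections of knapsacks with $k$-systems [2]. Takemori et al. [2] retain the rate $\tilde O(d\sqrt{LT})$. They assume that each slot's noise is centered given the slots above it, which makes $\Sigma_t$ diagonal.

**Combinatorial Semi-bandits.** For additive linear rewards, Takemura et al. [8] give the rate $\tilde\Theta(d\sqrt{LT}+dL)$, which Corollary 1(b) matches. Their noise condition is worded in terms of earlier rounds only, but their confidence radius is the sequential one of [9]. Theorem 2(a) shows that this rate requires a restriction on dependence within a round when $L\gg d$.

Qin and Zhang [10] allow dependent additive rewards. For linear models they obtain $\tilde O(\sqrt{ndLT})$, which grows with the pool size $n$. Covariance-dependent bounds are known for a fixed set of arms without features [11, 12, 13]. We know of no such bound for submodular utilities with changing pools.

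**Weighted Regression.** For $L=1$, Zhao et al. [3] attain the leading term $d\sqrt{V_T}$ with unknown variances (see also [14]), and He et al. [4] attain the corruption term $dC$. Both weight observations by their inverse confidence widths, and [3] sets its radii from residuals. Our polar update is a matrix version of that weighting, without layers or a cap on the weights.

**Other Ingredients.** The trace inequality inside Lemma 6 is familiar from full-matrix AdaGrad [15]. Charging regret to realized prediction error is the principle of SquareCB [16]. Bonuses that shrink within a batch appear in [17]. Our lower bounds adapt the standard hypercube construction [8, 18] and the hidden-arm construction for corruptions [19].

## 7 Discussion of Limitations and Future Work

**Scope of Optimality.** Theorem 2(a) concerns slot-wise regret. By Corollary 1(d), no $\sqrt T$ lower bound is possible for greedy regret. We do not claim that the term $dL(d+L)$ in that corollary is optimal. Nor do we claim optimality for the lower-order terms of Theorem 1. For $L=1$ they amount to $\tilde O(d^{3/2})$, whereas [3] obtains $\tilde O(d)$. One of our hard instances uses exponentially many articles, so small pools may allow better rates.

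**Practical Use.** The algorithm needs an upper bound on the corruption, though not on the covariance or the horizon. Its constants were chosen for ease of proof, and we have not evaluated it on users.

## 8 Conclusion

The benefit of pooling feedback across a diversified list does not require independent responses. It can be obtained by spreading exploration over the directions of a list and weighting those directions equally. The resulting algorithm adapts to the unknown covariance of the feedback and tolerates corruption at the optimal rate, up to logarithms.

## References

[1] Y. Yue and C. Guestrin. Linear submodular bandits and their application to diversified retrieval. *NIPS*, 2011.

[2] S. Takemori, M. Sato, T. Sonoda, J. Singh, and T. Ohkuma. Submodular bandit problem under multiple constraints. *UAI*, 2020. arXiv:2006.00661.

[3] H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.

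[4] J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

[5] K. El-Arini, G. Veda, D. Shahaf, and C. Guestrin. Turning down the noise in the blogosphere. *KDD*, 2009.

[6] B. Yu, M. Fang, and D. Tao. Linear submodular bandits with a knapsack constraint. *AAAI*, 2016.

[7] L. Chen, A. Krause, and A. Karbasi. Interactive submodular bandit. *NIPS*, 2017.

[8] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.

[9] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[10] H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

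[11] R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NIPS*, 2016.

[12] P. Perrault, V. Perchet, and M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse rewards. arXiv:2604.13738.

[13] J. Zhou, P. Gaillard, T. Rahier, H. Zenati, and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. arXiv:2402.15171, 2024.

[14] K.-S. Jun and J. Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*, 2024.

[15] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[16] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[17] T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

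[18] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[19] I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

[20] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[21] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

[22] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[23] R. Bhatia. *Matrix Analysis*. Springer, 1997.

# Supplementary Material

## A Theoretical Analysis

The proof has three phases.

- We reduce regret against $\gamma_L\,OPT$ to slot-wise regret.
- We show that $\beta_t$ bounds both the current estimation error and the accumulated error in explored directions, and that $\beta_t$ is not much larger than the true noise.
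- We bound each day's slot-wise regret by a log-determinant increment plus the day's error in explored directions.

We use two classical results.

*Operator monotonicity* [23]. If $0\preceq H\preceq H'$, then $H^{1/2}\preceq(H')^{1/2}$.

*Freedman's inequality* [22]. Let $Z_s\le b$ be martingale differences, and fix $\omega,x>0$. With probability at least $1-e^{-x}$, we have $\sum_{s\le t}Z_s\le\sqrt{2\omega x}+\frac23bx$ for every $t$ such that $\sum_{s\le t}\mathbf E[Z_s^2|\mathcal F_s]\le\omega$.

### A.1 Reduction to Slot-wise Regret

This step is the standard greedy analysis with additive errors [20, 21, 1].

**Lemma 1.** *Every algorithm satisfies $\gamma_L\,OPT-\sum_{t\le T}F(A_t|w^*)\le\mathrm{Reg}_{\rm slot}(T)$.*

*Proof.* Fix a day with optimal set $A^*$, and let $h_\ell=F(A^*|w^*)-F(A_t^{(1:\ell)}|w^*)$. By monotonicity and submodularity, $h_{\ell-1}$ is at most $L$ times the largest gain available at slot $\ell$. That gain equals $h_{\ell-1}-h_\ell+\epsilon_t^{(\ell)}$. Hence $h_\ell\le(1-1/L)h_{\ell-1}+\epsilon_t^{(\ell)}$. Iterate over $\ell$, using $\epsilon_t^{(\ell)}\ge0$, and sum over days. □

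### A.2 Bounding the Estimation Error

Write $Y_t=X_tM_t^{-1/2}$ and $\eta_t=r_t-\mu_t$. By Step 4,
$$K_t=(Y_t^\top Y_t)^{1/2},\qquad P_tY_t=K_t,$$
and $P_t^\top P_t$ is an orthogonal projection of rank $\min\{d,L\}$. These matrices and $p_t$ are $\mathcal F_t$-measurable. Define
$$u_t=M_t^{1/2}(w_t-w^*),\qquad q_t=u_t^\top K_t(I+K_t)^{-1}u_t,\qquad Q_t=\sum_{s\le t}q_s .$$

Let $\bar\nu_t=\mathbf E[\nu_t|\mathcal F_t]$ and $\bar N_t=\sum_{s\le t}\bar\nu_s$. Then $\nu_t\in[0,L]$, and
$$\bar\nu_t=\mathbf E\big[\|P_t\eta_t\|^2\,\big|\,\mathcal F_t\big]+\|P_t(\mu_t-p_t)\|^2,\qquad 
\mathbf E\big[\|P_t\eta_t\|^2\,\big|\,\mathcal F_t\big]=\operatorname{tr}(P_t^\top P_t\Sigma_t)\le v_t. \tag{1}$$
The last inequality holds because the trace of $\Sigma_t$ on a $k$-dimensional subspace is at most the sum of its $k$ largest eigenvalues.

For integers $j\ge0$, put $x_j=\log(6(j+1)(j+2)/\delta)$. Then $x_j\ge1$ and $\sum_je^{-x_j}=\delta/6$. For any $a\in[0,Lt]$, the least $j\ge0$ with $a\le2^jL$ satisfies
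$$2^jL\le2a+L\qquad\text{and}\qquad x_j\le\iota_t. \tag{2}$$

**Lemma 2.** *With probability at least $1-2\delta/3$, for all $t$,*
$$\bar N_t\le2N_t+10L\iota_t,\qquad N_t\le2\bar N_t+4L\iota_t,\qquad \Big|\sum_{s\le t}\mathbf 1^\top\eta_s\Big|\le2\sqrt{L\iota_tV_t}+3L\iota_t .$$

*Proof.* Let $Z_s$ be martingale differences with $|Z_s|\le L$ and $\mathbf E[Z_s^2|\mathcal F_s]\le La_s$, where $a_s\in[0,L]$. Apply Freedman's inequality to $\pm Z_s$ with $\omega=2^jL^2$ and $x=x_j$, for every $j$. By (2), with probability at least $1-\delta/3$,
$$\Big|\sum_{s\le t}Z_s\Big|\le2\Big(L\iota_t\sum_{s\le t}a_s\Big)^{1/2}+3L\iota_t\quad\text{for all }t.$$

Taking $Z_s=\mathbf 1^\top\eta_s$ and $a_s=v_s$ gives the third claim. For the first two, take $Z_s=\nu_s-\bar\nu_s$ and $a_s=\bar\nu_s$. Then bound $2\sqrt{L\iota_t\bar N_t}$ by $\bar N_t/2+2L\iota_t$ and by $\bar N_t+L\iota_t$, respectively. □

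**Lemma 3.** *With probability at least $1-\delta$, the conclusions of Lemma 2 hold and, for all $t$, both $\|u_t\|\le\beta_t$ and $Q_t\le\beta_t^2$.*

*Proof.* Let $z_t=b_t-M_tw^*$, so that $u_t=M_t^{-1/2}z_t$. Since $P_tX_t=K_tM_t^{1/2}$, Step 5 gives
$$z_{t+1}=z_t+M_t^{1/2}\xi_t,\qquad \xi_t=P_t\eta_t+P_tc_t. \tag{3}$$
Put $\Psi_t=\|u_t\|^2+Q_{t-1}$. As $q_t\le\|u_t\|^2$, it suffices to prove $\Psi_t\le\beta_t^2$.

We have $\|u_{t+1}\|^2=(u_t+\xi_t)^\top(I+K_t)^{-1}(u_t+\xi_t)$ and $u_t^\top(I+K_t)^{-1}u_t=\|u_t\|^2-q_t$. Therefore
$$\Psi_{t+1}\le\Psi_t+2h_t^\top\xi_t+\|\xi_t\|^2,\qquad h_t=(I+K_t)^{-1}u_t,\quad\|h_t\|^2\le\Psi_t. \tag{4}$$
This calculation is valid for any starting point and any increments in (3).

Keeping the realized matrices fixed, split $z_t=z'_t+z''_t$. The sequence $z'$ starts at $-M_1w^*$ and uses $\xi'_t=P_t\eta_t$. The sequence $z''$ starts at $0$ and uses $\xi''_t=P_tc_t$. Define $\Psi'_t$, $h'_t$ and $\Psi''_t$ accordingly. The quantity $\sqrt{\Psi_t}$ is a seminorm of $(z_1,\dots,z_t)$, so
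$$\sqrt{\Psi_t}\le\sqrt{\Psi'_t}+\sqrt{\Psi''_t}.$$

*The corruption.* By (4), $\sqrt{\Psi''_{t+1}}\le\sqrt{\Psi''_t}+\|c_t\|$. Hence $\sqrt{\Psi''_t}\le C$.

*The noise.* Note that $\Psi'_1\le L$. Fix $j$, and put $a=2^jL$ and $B=5\sqrt{x_j(a+Lx_j)}$. Let
$$\zeta_s=\mathbb 1\{\Psi'_s\le B^2\}\big(2(h'_s)^\top\xi'_s+\|\xi'_s\|^2\big),\qquad Z_s=\zeta_s-\mathbf E[\zeta_s|\mathcal F_s].$$
Since $\|\xi'_s\|\le\sqrt L\le B$, we have $|\zeta_s|\le3B\|\xi'_s\|$. Together with (1), this gives
$$0\le\mathbf E[\zeta_s|\mathcal F_s]\le\bar\nu_s,\qquad Z_s\le3B\sqrt L,\qquad \mathbf E[Z_s^2|\mathcal F_s]\le9B^2\bar\nu_s .$$
Apply Freedman's inequality and then Cauchy–Schwarz. With probability at least $1-e^{-x_j}$, every $t$ with $\bar N_t\le a$ satisfies
$$\sum_{s\le t}Z_s\le B\big(\sqrt{18ax_j}+2\sqrt L\,x_j\big)\le\frac{\sqrt{22}}5B^2\le0.94B^2 .$$

On this event, $\Psi'_{t+1}\le B^2$ whenever $\bar N_t\le a$. Indeed, by induction the indicators in $\zeta_1,\dots,\zeta_t$ all equal one. Then (4) gives $\Psi'_{t+1}\le L+a+0.94B^2$, and $L+a\le B^2/25$.

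A union bound over $j$ costs $\delta/6$. For each $t$, choose the least $j$ with $\bar N_t\le2^jL$. By (2) and Lemma 2,
$$\Psi'_{t+1}\le25\iota_t(2\bar N_t+L+L\iota_t)\le100\,\iota_t(N_t+6L\iota_t).$$
Thus $\sqrt{\Psi_{t+1}}\le\beta_{t+1}$. Finally, $\Psi_1\le L\le\beta_1^2$. □

**Lemma 4.** *Let $g_t=\log\det(I+K_t)$. Then $\sum_{t\le T}g_t\le2d\Lambda$.*

*Proof.* In Frobenius norm, $\|K_tM_t^{1/2}\|_F^2=\operatorname{tr}(X_t^\top X_t)\le L$. By Cauchy–Schwarz,
$$\operatorname{tr}M_{t+1}\le\operatorname{tr}M_t+\sqrt{L\operatorname{tr}M_t}\le\big(\sqrt{\operatorname{tr}M_t}+\sqrt L/2\big)^2 .$$
Since $\operatorname{tr}M_1=dL/S^2$, it follows that $\operatorname{tr}M_{T+1}\le(1+ST/2)^2\operatorname{tr}M_1$. The matrix $M_1$ is a multiple of the identity, so the AM–GM inequality gives
$$\sum_{t\le T}g_t=\log\frac{\det M_{T+1}}{\det M_1}\le d\log\frac{\operatorname{tr}M_{T+1}}{\operatorname{tr}M_1}\le2d\Lambda.\qquad\square$$

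A random variable in $[0,1]$ has variance at most its mean. Hence $V_T\le\sum_{t\le T}\mathbf 1^\top\mu_t\le OPT+\sqrt L\,C$, and so
$$V_T\le\mathcal E_T+L+C^2. \tag{5}$$

**Lemma 5.** *On the event of Lemma 3, $\beta_T^2=O\big(\iota(\mathcal E_T+C^2+L\iota)\big)$ for all $T$, with a universal constant.*

*Proof.* Let $\Gamma=N_T+6L\iota+C^2$. For $t\le T$ we have $Q_t\le\beta_t^2\le200\iota_t\Gamma$ and $\iota_t\ge1$. Consequently
$$\sum_{t\le T}\frac{q_t}{\iota_t^2}\le\int_0^\infty\min\{1,(200\Gamma/x)^2\}\,dx=400\Gamma. \tag{6}$$

On a quiet day, $K_t^2\preceq2(80\iota_t)^{-2}K_t(I+K_t)^{-1}$. Clipping cannot increase the distance to $\mu_t$, so
$$\|\mu_t-p_t\|^2\le\|c_t-Y_tu_t\|^2\le2\|c_t\|^2+2u_t^\top K_t^2u_t\le2\|c_t\|^2+\frac{q_t}{1600\,\iota_t^2}.$$

On any other day $p_t=0$. The entries of $X_tw^*$ lie in $[0,1]$ and sum to $F(A_t|w^*)$, so
$$\|\mu_t-p_t\|^2\le2\|c_t\|^2+2F(A_t|w^*).$$
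Let $J$ be the sum of $F(A_t|w^*)$ over these days. Each such day has $g_t\ge\frac12(80\iota)^{-2}$, so by Lemma 4 there are $O(d\Lambda\iota^2)$ of them. Thus $J=O(dL\Lambda\iota^2)$. Since also $J\le OPT$, we have $J=O(\mathcal E_T)$.

Summing (1) and using (6) gives $\bar N_T\le V_T+2C^2+2J+\Gamma/4$. By Lemma 2,
$$\Gamma\le2\bar N_T+10L\iota+C^2\le2V_T+5C^2+4J+10L\iota+\Gamma/2 .$$
Rearrange, apply (5), and use $\beta_T^2\le200\iota\Gamma$. □

### A.3 Bounding Slot-wise Regret

The next lemma takes the place of a confidence interval. It applies to every candidate article, including those that are never shown.

**Lemma 6.** *For every $H\succeq0$ and all vectors $u,y$, writing $\rho=\rho(y|H)$,*
$$(u^\top y)^2\le2\rho\,\big(u^\top H^{1/2}u+\rho\|u\|^2\big).$$
*Consequently, if $\beta>0$, $\|u\|\le\beta$ and $\kappa\ge1$, then*
$$|u^\top y|\le2\kappa\beta\,\rho(y|H)+\frac{u^\top H^{1/2}u}{\kappa\beta}. \tag{7}$$

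*Proof.* By continuity we may assume $H\succ0$. Let $G=(H+yy^\top)^{1/2}$ and $R=G-H^{1/2}$. Operator monotonicity gives $R\succeq0$. Since $\operatorname{tr}R=\rho$, we also have $R\preceq\rho I$.

From $yy^\top=G^2-(G-R)^2=GR+RG-R^2$ we obtain
$$y^\top G^{-1}y=2\operatorname{tr}R-\operatorname{tr}(RG^{-1}R)\le2\rho .$$
Cauchy–Schwarz now gives the first claim:
$$(u^\top y)^2\le(y^\top G^{-1}y)(u^\top Gu)\le2\rho\,\big(u^\top H^{1/2}u+\rho\|u\|^2\big).$$

Taking square roots and applying AM–GM,
$$|u^\top y|\le\sqrt2\,\beta\rho+\sqrt{2\rho\,u^\top H^{1/2}u}\le\Big(\sqrt2+\frac\kappa2\Big)\beta\rho+\frac{u^\top H^{1/2}u}{\kappa\beta}.$$
Since $\sqrt2+\kappa/2\le2\kappa$, this proves (7). □

**Proof of Theorem 1.** We work on the event of Lemma 3. Fix a day $t$, and let $H_\ell$ be the value of $H$ after $\ell$ slots. Then $H_L^{1/2}=K_t$, so $H_\ell^{1/2}\preceq K_t$ for every $\ell$.

At slot $\ell$, the estimated gain of a candidate $a$ differs from its true gain by $u_t^\top y_a$. By (7),
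$$|u_t^\top y_a|\le2\kappa\beta_t\,\rho(y_a|H_{\ell-1})+e_t,\qquad e_t=\frac{u_t^\top K_tu_t}{\kappa\beta_t}.$$
So the true gain of the best candidate is at most its score plus $e_t$, and hence at most the chosen article's score plus $e_t$. Applying the same inequality to the chosen article gives
$$\epsilon_t^{(\ell)}\le4\kappa\beta_t\big(\operatorname{tr}H_\ell^{1/2}-\operatorname{tr}H_{\ell-1}^{1/2}\big)+2e_t .$$
The traces telescope, so
$$\sum_{\ell=1}^L\epsilon_t^{(\ell)}\le4\kappa\beta_t\operatorname{tr}K_t+\frac{2L\,u_t^\top K_tu_t}{\kappa\beta_t}.$$

If $\|K_t\|\le1$, then $\operatorname{tr}K_t\le g_t/\log2$ and $u_t^\top K_tu_t\le2q_t$. If $\|K_t\|>1$, then $g_t\ge\log2$, and we use the trivial bound $L$ on the day's slot-wise regret. In either case,
$$\sum_{\ell=1}^L\epsilon_t^{(\ell)}\le\Big(6\kappa\beta_t+\frac32L\Big)g_t+\frac{4Lq_t}{\kappa\beta_t}.$$

The sequence $\beta_t$ is nondecreasing, and $Q_t\le\beta_t^2$. Omitting terms with $q_t=0$,
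$$\sum_{t\le T}\frac{q_t}{\beta_t}\le\sum_{t\le T}\frac{q_t}{\sqrt{Q_t}}\le2\sqrt{Q_T}\le2\beta_T .$$
Using Lemma 4 and $L/\kappa\le\kappa d=\sqrt{d(d+L)}$, we conclude that
$$\mathrm{Reg}_{\rm slot}(T)\le20\Lambda\sqrt{d(d+L)}\,\beta_T+3dL\Lambda .$$
Lemma 5 and the inequality $\sqrt{dL(d+L)}\le\sqrt2\,dL$ give the stated bound on slot-wise regret.

Finally, $\mathbf 1^\top r_t=F(A_t|w^*)+\mathbf 1^\top c_t+\mathbf 1^\top\eta_t$. Lemmas 1 and 2 yield
$$\mathrm{Reg}_{\gamma_L}(T)\le\mathrm{Reg}_{\rm slot}(T)+\sqrt L\,C+2\sqrt{L\iota V_T}+3L\iota .$$
By (5), the added terms are absorbed by enlarging $c_0$. □

**Proof of Corollary 1.**

(a) Use $\mathcal E_T\le OPT\le LT$. Each regret is also at most $LT$, and $\min\{LT,\ dL\Lambda\iota\}\le L\sqrt{dT\Lambda\iota}$. This absorbs the additive term.

(b) Here $\Sigma_t$ is diagonal, so $V_T\le\min\{d,L\}\,T/4$. Use $\mathcal E_T\le LT$ if $L\le d$, and $\mathcal E_T\le dT+dL\Lambda\iota^2$ otherwise.

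(c) Use $\mathcal E_T\le OPT\le\|w^*\|_1T$.

(d) Since $(1-1/L)^L\le e^{-1-1/(2L)}$, we have $\gamma_L-(1-1/e)\ge\frac1{e(2L+1)}\ge\frac1{9L}$. Thus $\mathrm{Reg}_G\le\mathrm{Reg}_{\gamma_L}-OPT/(9L)$. Apply Theorem 1 with $\mathcal E_T\le OPT$, and use
$$a\sqrt{OPT}-\frac{OPT}{9L}\le\frac94La^2,\qquad a=c_0\Lambda\sqrt{\iota\,d(d+L)}.\qquad\square$$

## B Lower Bounds: Additional Details

In each instance an article has a *type* with a feature vector $x\ge0$, and $F_i(A)=\sum_{a\in A}x(a)_i$. A pool contains $L$ copies of each type it offers, so the best type is available at every slot. Let $m=\lfloor(d-1)/2\rfloor\ge d/4$.

**A Testing Bound.** The first two constructions hide a uniformly random $\sigma\in\{\pm1\}^m$. Suppose that flipping $\sigma_i$ changes the law of the whole run by at most $\tau$ in total variation, for every value of the other coordinates. Then any sign $s_i$ chosen by the learner satisfies
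$$\mathbf E[s_i\sigma_i]=\Pr(s_i=1|\sigma_i=1)-\Pr(s_i=1|\sigma_i=-1)\le\tau. \tag{8}$$
We bound $\tau$ using the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. A lower bound on average over $\sigma$ holds for some fixed $\sigma$.

**The Hypercube Instance.** Index $2m$ coordinates by pairs $(i,b)$ with $i\le m$ and $b=\pm1$. Every day offers all types $s\in\{\pm1\}^m$. For $0<\varepsilon\le0.4$, set
$$x(s)_{(i,b)}=\frac{\mathbb 1\{s_i=b\}}{\sqrt m},\qquad w^*_{(i,b)}=\frac{1/2+\varepsilon b\sigma_i}{\sqrt m}.$$
Then $\|x(s)\|=1$ and $\|w^*\|\le1$. Rewards are Bernoulli coins, and type $s$ has mean $\frac12+\frac\varepsilon m\,s^\top\sigma\in[0.1,0.9]$.

Flipping $\sigma_i$ moves each mean by $2\varepsilon/m$. If the run reveals $k$ freshly drawn coins, then $\mathrm{KL}\le k(2\varepsilon/m)^2/0.09$. We may therefore take $\tau=5\varepsilon\sqrt k/m$.

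By (8), each slot earns at most $\frac12+\varepsilon\tau$ in expectation, while the best type earns $\frac12+\varepsilon$. For $k\ge d^2$, the choice $\varepsilon=m/(10\sqrt k)$ gives $\tau=1/2$ and
$$\mathbf E\,\mathrm{Reg}_{\rm slot}(T)\ge\frac{mLT}{20\sqrt k}. \tag{9}$$

**The Two-Story Instance.** Add a coordinate indexed by $0$. The days cycle through $i=1,\dots,m$. A day with index $i$ offers the two types $b=\pm1$, with features $(e_0+e_{(i,b)})/\sqrt2$, where $e$ denotes a standard basis vector. For $T\ge d^2$, set
$$\varepsilon=\tfrac1{14}\sqrt{m/T},\qquad w^*_0=\sqrt2\,(\tfrac12-\varepsilon),\qquad w^*_{(i,b)}=\sqrt2\,\varepsilon(1+b\sigma_i).$$
Then $w^*\ge0$ and $\|w^*\|^2\le\frac12+8m\varepsilon^2\le1$. Type $b$ has mean $\frac12+\varepsilon b\sigma_i\in[\frac14,\frac34]$. Each day one coin is drawn per type, and all copies of that type return it.

At most $4T/m$ coins depend on $\sigma_i$. Even if all coins are revealed,
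$$\mathrm{KL}\le\frac{4T}m\cdot\frac{64\varepsilon^2}3<\frac12,$$
so we may take $\tau=1/2$. By (8),
$$\mathbf E\,\mathrm{Reg}_{\rm slot}(T)\ge\frac{\varepsilon LT}2=\frac{L\sqrt{mT}}{28}. \tag{10}$$

**Proof of Theorem 2(a).** Give every slot of the hypercube instance its own coin, so that $k=LT$. By (9) and (10), one of the two instances forces slot-wise regret
$$\Omega\big(\max\{d\sqrt{LT},\,L\sqrt{dT}\}\big)=\Omega\big(\sqrt{dL(d+L)T}\big).$$
Now multiply $w^*$ and all rewards by $2\sqrt{v/L}\le1$. The information available to the learner is unchanged, and the regret scales by the same factor. After scaling, $v_t\le\operatorname{tr}\Sigma_t\le v$ on every day. □

**Proof of Theorem 2(b).** Let $h=\min\{L,\sqrt{dL}\}$ and $T_0=\min\{T,\lfloor Cd/(4h)\rfloor\}$. On the first $T_0$ days, offer the types $e_1,\dots,e_d$. Afterwards offer only articles with zero features. Let $w^*=e_I$ for a uniformly random $I$, so that $OPT=LT_0$.

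Rewards are noiseless. The adversary replaces each day's rewards by zeros until doing so would exceed the budget $C$, and then stops corrupting.

Consider the run in which the learner sees only zeros, and let $n_{t,i}$ count the copies of $e_i$ shown on day $t$. Hiding type $i$ throughout this run costs $J_i=\sum_{t\le T_0}\sqrt{n_{t,i}}$. The counts for a day are nonnegative integers summing to $L$, so $\sum_i\sqrt{n_{t,i}}\le h$. Hence $\mathbf EJ_I\le T_0h/d\le C/4$.

By Markov's inequality, $J_I\le C$ with probability at least $3/4$. On that event the actual run coincides with the all-zero run and earns nothing. Therefore
$$\mathbf E\,\mathrm{Reg}_G(T)\ge\Big(1-\frac1e-\frac14\Big)LT_0\ge\frac{LT_0}3 .$$
Since $C\ge4\sqrt L$, we have $Cd/(4h)\ge1$, so the floor loses at most a factor of two. The claim follows from $Ld/h=\max\{d,\sqrt{dL}\}\ge\sqrt{d(d+L)/2}$. □

**Proof of Theorem 3.** Use the hypercube instance, with all copies of a type sharing one coin on each day. LSBGreedy scores an article by $w_t^\top\Delta+\alpha_t\sqrt{\Delta^\top M_t^{-1}\Delta}$, where its own $w_t$, $M_t$ and $\alpha_t$ are fixed during the day. The utility is additive, so this score does not depend on the articles already chosen. LSBGreedy therefore fills the list with $L$ copies of one type, and the run reveals only $k=T$ coins.

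Part (a) follows from (9) and $m\ge d/4$.

For part (b), take $\varepsilon=0.4$. Since $T\le d^2/6400\le m^2/400$, we have $\tau\le0.1$, so each slot earns at most $0.54$ in expectation. As $OPT=0.9LT$,
$$\mathbf E\,\mathrm{Reg}_G(T)\ge\big(0.9(1-1/e)-0.54\big)LT\ge LT/40.\qquad\square$$
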